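# THE LINE SEARCH MEMORY NEEDED BY A DERIVATIVE-FREE LIU-STOREY METHOD ON POSITIVE DEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a symmetric positive definite linear system, the derivative-free Liu-Storey method of M. Li, with its finite-difference trial steplength, coincides with the conjugate gradient (CG) method until its nonmonotone line search rejects a step. We ask how many past residuals the line search must remember. For condition number at most $\kappa$, we find the exact memory needed to accept all CG steps. It is given by a closed formula and equals $\frac18\sqrt\kappa\,(\ln\kappa+\pi-2\ln2)+O(1)$. Sufficiency assumes small forcing terms and a large tolerance while the memory fills. Necessity assumes that the tolerances eventually decay faster than the squared Chebyshev rate. We then show that a short memory can destroy the CG acceleration. If the memory is at most a small multiple of $\sqrt\kappa$ and the tolerances decay like $2^{-k}$ once it is full, there are systems on which the residual stays above $\kappa^{-1}(1-3/\kappa)^k$ for all $k$. All results are for exact arithmetic and inactive steplength safeguards.

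**Key words:** *Liu-Storey method, conjugate gradient method, nonmonotone line search, condition number, lower bound*

**Mathematics Subject Classification:** *65H10, 65F10, 90C30*

---

## 1 Introduction

We study derivative-free conjugate gradient methods for a system of equations $g(x)=0$ in the model case

$$g(x)=Ax-b,\qquad A\in\mathbb R^{n\times n}\ \text{symmetric positive definite}. \tag{1.1}$$

Such methods were developed by Cheng, Xiao and Hu [4], Yu [19] and Li [14]. They use only values of $g$, and so they judge a step by the residual norm. Li's method, called DF-MLS, takes its directions from the modified Liu-Storey formula of Li and Feng [15]. Like the DF-SANE method [12], it combines the line searches of Grippo, Lampariello and Lucidi [10] and of Li and Fukushima [13]. The squared residual at a trial point is compared with the largest of the last $M$ squared residuals, up to forcing terms and a summable tolerance $\eta_k$. The convergence theorem in [14] holds for every $M$, and the experiments there use $M=10$.

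A main attraction of conjugate directions is that CG solves (1.1) at a rate governed by $\sqrt\kappa$ rather than $\kappa$, where $\kappa$ is the condition number. With the trial steplength of [14], DF-MLS is exactly CG on (1.1) as long as every trial step is accepted. But CG minimizes the energy norm of the error, and its residual norm can rise. This leads to our question: *how large must $M$ be for the line search to accept the CG steps, and what is lost if $M$ is smaller?*

Without a bound on $\kappa$, any finite positive sequence can occur as the CG residual norms; see Hestenes and Stiefel [11] and Meurant [16]. The Chebyshev bound (see [2]) shows that about $\frac14\sqrt\kappa\ln\kappa$ steps always reduce the residual, but it gives no necessary condition on $M$. Chen and Meurant [3] bound the smallest residual in the history, whereas the line search involves the largest one in a moving window.

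Several related losses of efficiency are known. Dai and Fletcher [6] observed numerically that the line search of [10] can impair the Barzilai-Borwein method on quadratics. Crowder and Wolfe [5] and Powell [17] showed that CG can lose finite termination if its first direction is not the negative gradient. Das Gupta, Freund, Sun and Taylor [7] found smooth strongly convex functions on which a few nonlinear CG steps do no better than steepest descent. We know of no earlier result that determines the necessary memory, or that proves a loss of the $\sqrt\kappa$ rate caused by this line search.

We prove two results.

* **The exact threshold (Theorem 3.4).** There is an explicit integer $M_*(\kappa)=\frac18\sqrt\kappa(\ln\kappa+\pi-2\ln2)+O(1)$ with the following property. If $M\ge M_*(\kappa)$, the forcing terms are small and the first $M_*(\kappa)-1$ tolerances are large, then every CG step is accepted. If $M<M_*(\kappa)$ and the tolerances decay faster than the squared Chebyshev rate, then a CG step is rejected on some system.
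* **Loss of acceleration (Theorem 4.4 and Corollary 4.5).** Let $\kappa$ be large and $M\le c\sqrt\kappa$, and let the tolerances decay like $2^{-k}$ once the memory is full. Then DF-MLS can need $c\kappa\ln(1/\tau)$ iterations to reduce the residual by a factor $\tau\le\kappa^{-2}$. This happens although the method starts correctly and its forcing terms are negligible.

Thus, under these conditions, the memory needed for the $\sqrt\kappa$ rate is determined up to a factor of order $\ln\kappa$.

Section 2 recalls the method. Sections 3 and 4 prove the two results, and Section 5 lists values of the threshold.

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_B^2=x^TBx$. Coordinates are numbered from zero, and $e_0,e_1,\dots$ are the coordinate vectors.

## 2 Algorithm

Put $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$ and

$$V_k=\max_{0\le j\le\min\{k,M-1\}}\|g_{k-j}\|^2 .$$

For (1.1), the method of [14] takes the following form.

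**Algorithm 2.1.** (DF-MLS method)

**Step 0.** Fix $x_0$, an integer $M\ge1$, constants $0<\rho<1$, $t>1/4$, $\lambda_1,\lambda_2,\lambda_3>0$, and a summable positive sequence $\{\eta_k\}$. Put $k=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Put $d_0=-g_0$. For $k\ge1$, put

$$d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=-\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}}-t\,\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{(g_{k-1}^Td_{k-1})^2}. \tag{2.1}$$

**Step 3.** Put $\sigma_k=-g_k^Td_k/d_k^TAd_k$.

**Step 4.** Let $\alpha_k$ be the first number $\alpha$ in the list $\sigma_k,-\sigma_k,\rho\sigma_k,-\rho\sigma_k,\rho^2\sigma_k,\dots$ such that

$$\|g(x_k+\alpha d_k)\|^2\le V_k-\alpha^2\big(\lambda_1\|d_k\|^2+\lambda_2\|d_k\|^4+\lambda_3\|g_k\|^2\big)+\eta_k. \tag{2.2}$$

**Step 5.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

**Remark.** (I) In [14], $Ad_k$ is obtained from a difference quotient of $g$, which is exact for (1.1). The number $\sigma_k$ is then projected onto an interval $[\alpha_{min},\alpha_{max}]$. We omit this safeguard. Every $\sigma_k$ used in our proofs lies in $[1/\lambda_{\max}(A),1/\lambda_{\min}(A)]$, so the safeguard is inactive whenever $[\alpha_{min},\alpha_{max}]$ contains that interval.

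(II) We normalize $\|g_0\|=1$. Rescaling $g_0$ only rescales $\lambda_2$ and $\{\eta_k\}$. The tolerances used in [14] then become a constant multiple of $2^{-k}$.

(III) We call the terms containing $\lambda_1,\lambda_2,\lambda_3$ in (2.2) the *forcing terms*. If $A$ is multiplied by $s$ with $g_0$ fixed, the trial steplengths are divided by $s$ and the forcing terms by $s^2$.

## 3 The Memory Threshold

For $\mu>0$ and $\kappa>1$, let $\mathcal P(\mu,\kappa)$ be the class of problems (1.1), of any dimension, with spectrum in $[\mu,\kappa\mu]$ and $\|g_0\|=1$. Define

$$\varphi=2\arctan\frac1{\sqrt\kappa},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tan\Big(\frac\pi4-\frac\varphi2\Big),\qquad m=\Big\lceil\frac{\pi}{4\varphi}-\frac12\Big\rceil\ge1,$$

$$\Gamma_j=\begin{cases}\cot\varphi\,\cot j\varphi,&1\le j\le m,\\ q^{2(j-m)}\cot\varphi\,\cot m\varphi,&j>m,\end{cases}\qquad M_*(\kappa)=\min\{j:\Gamma_j<1\}. \tag{3.1}$$

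The sequence $\{\Gamma_j\}$ decreases to zero.

As long as $\alpha_k=\sigma_k$, the second term of $\beta_{k+1}$ vanishes and Algorithm 2.1 is CG. We use the following standard facts about CG [2, 11], with $r_k=\|g_k\|$. The residuals are mutually orthogonal, the directions are mutually $A$-conjugate, and

$$d_k=-r_k^2\sum_{i=0}^k\frac{g_i}{r_i^2},\qquad \frac{r_k^2}{\sigma_k}=d_k^TAd_k\le g_k^TAg_k. \tag{3.2}$$

On $\mathcal P(\mu,\kappa)$, we also have $r_k^2\le\kappa$ and $r_k\le2\sqrt\kappa\,q^k$.

Given positive numbers $r_0,\dots,r_N$ and $c_0,\dots,c_N$, let $S$ be the matrix whose only nonzero entries are $S_{k,k+1}=r_{k+1}/r_k$. Put $D=\operatorname{diag}(c_k)$ and

$$T=(I-S)^TD(I-S)=\sum_{k=0}^Nc_k\ell_k\ell_k^T, \tag{3.3}$$

where $\ell_k=e_k-(r_{k+1}/r_k)e_{k+1}$ for $k<N$ and $\ell_N=e_N$. The first lemma is classical [11, 16].

**Lemma 3.1.** *CG with matrix $T$ and $g_0=r_0e_0$ produces $g_k=r_ke_k$ and $\sigma_k=1/c_k$ for $k\le N$. Conversely, if a CG run for $A$ has these residual norms and steplengths, then $T$ is the compression of $A$ to the orthonormal system $g_0/r_0,\dots,g_N/r_N$.*

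*Proof.* The vectors $d_k=-r_k^2\sum_{i\le k}e_i/r_i$ satisfy $(I-S)d_k=-r_ke_k$. Hence

$$Td_k=-c_kr_k\ell_k,\qquad d_k^TTd_k=c_kr_k^2,\qquad d_i^TTd_k=0\quad(i\ne k). \tag{3.4}$$

The first assertion follows by induction. For the second, (3.2) and (3.4) show that the two bilinear forms agree on the basis $d_0,\dots,d_N$. □

Next we bound each residual in terms of its predecessors. Define

$$\Psi(E,x)=\frac{x(E-x)}{E\tan^2\varphi+x},\qquad \Psi(\infty,x)=x\cot^2\varphi,$$

and put $E_0=\infty$, $E_{k+1}=\Psi(E_k,r_k^2)$. The following auxiliary lemma applies the optimal scaling argument of Forsythe and Straus [8] and Bauer [1] to the bidiagonal factor in (3.3).

**Lemma 3.2.** *Let $N\ge1$. Positive numbers $r_0,\dots,r_N$ are the first residual norms of a CG run with condition number at most $\kappa$ if and only if $r_k^2<E_k$ for $k<N$ and $r_N^2\le E_N$.*

*Proof.* Put $H=(I-S)^{-1}(I+S)=(I+S)(I-S)^{-1}$ and $T^+=(I+S)^TD(I+S)$. The matrices $T$ and $T^+$ are similar through $\operatorname{diag}((-1)^k)$, and $H^TTH=T^+$. Therefore $\|H\|^2\le\operatorname{cond}(T)$ for every $D$.

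Equality holds for some $D$. Indeed, $H^TH$ has positive entries, so $H^THx=\|H\|^2x$ for a positive vector $x$. Put $y=Hx$. The vectors $(I-S)y=(I+S)x$ and $(I-S)^{-T}y$ are positive, so we may choose $D$ to map the first to the second. Then $Ty=y$ and $T^+x=\|H\|^2x$. The matrices $T^{-1}$ and $T^+$ are nonnegative, and a positive eigenvector of a nonnegative matrix belongs to its spectral radius. Hence $\operatorname{cond}(T)=\|H\|^2$.

By Lemma 3.1, the required run exists if and only if $\|H\|^2\le\kappa$. This means that $\|(I+S)x\|^2\le\kappa\|(I-S)x\|^2$ for all $x$. Since $(\kappa+1)/(\kappa-1)=\sec\varphi$, an equivalent condition is that

$$I+S^TS-\sec\varphi\,(S+S^T)$$

is positive semidefinite. This matrix is tridiagonal with nonzero off-diagonal entries. It is therefore positive semidefinite exactly when its pivots satisfy $\pi_0,\dots,\pi_{N-1}>0$ and $\pi_N\ge0$. The pivots are

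$$\pi_0=1,\qquad \pi_{k+1}=1-\frac{r_{k+1}^2}{r_k^2}\cdot\frac{\sec^2\varphi-\pi_k}{\pi_k},$$

and induction gives $\pi_k=1-r_k^2/E_k$. □

The function $\Psi$ is homogeneous of degree one and increasing in $E$. For finite $E$, differentiation shows that $\Psi(E,\cdot)$ increases on $[0,Eq\tan\varphi]$ and decreases on $[Eq\tan\varphi,E]$, with maximum $q^2E$. Here $q\tan\varphi=(1-q^2)/2$. Thus

$$F(E):=\max_{0<x\le\min\{1,E\}}\Psi(E,x)=\begin{cases}\dfrac{E-1}{E\tan^2\varphi+1},&Eq\tan\varphi\ge1,\\[2mm] q^2E,&Eq\tan\varphi\le1.\end{cases} \tag{3.5}$$

The function $F$ is continuous and increasing on $(0,\infty]$, and $F(\infty)=\Gamma_1$.

By the addition formula for the cotangent, the first branch of $F$ maps $\cot\varphi\cot j\varphi$ to $\cot\varphi\cot(j+1)\varphi$. By the definition of $m$, we have $q\cot j\varphi>1$ for $1\le j<m$ and $0<q\cot m\varphi\le1$. Hence the iterates of $F$ satisfy

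$$F^j(\infty)=\Gamma_j,\qquad j\ge1. \tag{3.6}$$

**Lemma 3.3.** *(i) Every CG run on $\mathcal P(\mu,\kappa)$ satisfies*

$$r_{k+1}^2\le\Gamma_j\max\{r_{k-j+1}^2,\dots,r_k^2\},\qquad 1\le j\le k+1.$$

*(ii) Let $0<E<\infty$, $k\ge j\ge1$ and $V=\Gamma_1q^{2(k-j)}/E$. Some CG run on $\mathcal P(\mu,\kappa)$ satisfies*

$$\max\{r_{k-j+1}^2,\dots,r_k^2\}\le V,\qquad r_{k+1}^2=F^j(E)\,V.$$

*In particular, the constant $\Gamma_j$ in (i) is best possible.*

*Proof.* (i) We may assume $r_{k+1}>0$. Let $V$ be the maximum. By Lemma 3.2 and homogeneity, $E_{i+1}/V\le F(E_i/V)$ for $k-j+1\le i\le k$. Since $F$ is increasing, $r_{k+1}^2\le E_{k+1}\le F^j(\infty)V$.

(ii) Put $r_0=1$, and put $r_i^2=E_iq\tan\varphi$ for $1\le i\le k-j$. Then $E_{k-j+1}=\Gamma_1q^{2(k-j)}=EV$. For $k-j+1\le i\le k$, put $r_i^2=\min\{V,E_iq\tan\varphi\}$, so that $E_{i+1}/V=F(E_i/V)$. Finally, put $r_{k+1}^2=E_{k+1}$. Lemma 3.2 provides a matrix, which we scale to have smallest eigenvalue $\mu$. Letting $E\to\infty$ proves the last assertion. □

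**Theorem 3.4.** *Let $\kappa>1$, $\mu>0$ and $M_*=M_*(\kappa)$.*

*(i) Suppose that $M\ge M_*$, that $\eta_k\ge\kappa$ for $0\le k\le M_*-2$, and that*

$$\lambda_1+\kappa\lambda_2+\lambda_3\le(1-\Gamma_{M_*})\mu^2. \tag{3.7}$$

*Then DF-MLS generates the CG iterates on every problem in $\mathcal P(\mu,\kappa)$. In particular, it stops within $n$ steps and $\|g_k\|\le2\sqrt\kappa\,q^k$.*

*(ii) Suppose that $M<M_*$ and $\liminf_{k\to\infty}\eta_k/q^{2k}=0$. Then DF-MLS rejects a CG step on some problem in $\mathcal P(\mu,\kappa)$.*

*(iii) As $\kappa\to\infty$, $M_*(\kappa)=\frac18\sqrt\kappa\,(\ln\kappa+\pi-2\ln2)+O(1)$.*

*Proof.* (i) Along the CG run, (3.2) gives $\|d_k\|\ge r_k$ and $\sigma_k\|d_k\|^2\le r_k^2/\mu$. Hence $\sigma_kr_k\le\sigma_k\|d_k\|\le r_k/\mu$. By (3.7) and $r_k^2\le\kappa$, the forcing terms at $\alpha=\sigma_k$ add up to at most $(1-\Gamma_{M_*})V_k$.

For $k\le M_*-2$, we have $r_{k+1}^2\le\kappa\le\eta_k$. For $k\ge M_*-1$, Lemma 3.3 gives $r_{k+1}^2\le\Gamma_{M_*}V_k$. In both cases $\sigma_k$ satisfies (2.2).

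(ii) Put $\gamma=\lambda_3/(\kappa^2\mu^2\Gamma_1)$. Since $\Gamma_M\ge1$, by (3.6) we can fix a finite $E$ with $(1+\gamma)F^M(E)>1$. For $k\ge M$, take the run in Lemma 3.3(ii) with $j=M$. Using $\sigma_k\ge1/(\kappa\mu)$ and $r_k^2\ge r_{k+1}^2/\Gamma_1$, we obtain

$$r_{k+1}^2+\lambda_3\sigma_k^2r_k^2-V_k\ge\big((1+\gamma)F^M(E)-1\big)\frac{\Gamma_1}{E}\,q^{2(k-M)}.$$

Choose $k$ so that the right-hand side exceeds $\eta_k$. If no earlier CG step is rejected, then step $k$ is.

(iii) For large $\kappa$, we have $M_*=m+\ln\Gamma_m/(2\ln(1/q))+O(1)$. Now substitute

$$m=\frac{\pi\sqrt\kappa}8+O(1),\qquad \ln\Gamma_m=\frac12\ln\kappa-\ln2+O(\kappa^{-1/2}),\qquad 2\ln\frac1q=\frac4{\sqrt\kappa}+O(\kappa^{-3/2}).\qquad\square$$

Both parts need some condition on the tolerances. The first CG step can multiply the squared residual by $\Gamma_1=(\kappa-1)^2/(4\kappa)$, and memory is of no help at that step. On the other hand, if $\eta_k\ge4\kappa q^{2k}$ for all $k$ and (3.7) holds, then the Chebyshev bound shows that even $M=1$ accepts all CG steps.

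## 4 Convergence Property with Short Memory

A rejected step need not cause slow convergence by itself. We now construct a run that follows CG for $K$ steps and rejects every later trial steplength $\sigma_k$.

The mechanism is as follows. After a short step, the direction (2.1) is close to $-g_k$, as in the automatic restart described by Powell [18]. In our example the residual then decreases so slowly that $V_k$ stays close to $\|g_k\|^2$, and this forces the next step to be short too.

Let $\delta>0$ be a sufficiently small number depending only on $t$ and $\rho$. **In this section the constants in $O(\cdot)$ depend only on $t$ and $\rho$.** Let $K\ge\delta^{-3}$ be an integer and $1\le M\le K$. Put

$$\varepsilon=\frac{\delta^3}K,\qquad \theta=\rho^J\in\Big(\frac{\rho\delta^2M}K,\frac{\delta^2M}K\Big],$$

where $J$ is the positive integer determined by this inclusion. Then

$$\theta\le\delta^2,\qquad M\varepsilon=O(\delta\theta). \tag{4.1}$$

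Take

$$r_k^2=1-\frac{\delta\theta k}K\ \ (k<K),\qquad r_K^2=1-2\delta\theta,\qquad c_k=\delta\ \ (k\le K-2),\qquad c_{K-1}=\delta^2\varepsilon .$$

For a parameter $z>0$ with $\theta/3\le z^2\le2\theta/3$, put $v=ze_K-\sqrt{1-z^2}\,e_{K+1}$ and

$$T=\sum_{k=0}^{K-1}c_k\ell_k\ell_k^T+vv^T+\varepsilon\big(e_Ke_K^T+e_{K+1}e_{K+1}^T\big). \tag{4.2}$$

The last two terms form a positive definite $2\times2$ block with a negative off-diagonal entry. Factoring this block shows that $T$ has the form (3.3) with $N=K+1$ and

$$c_K=z^2+\varepsilon\le\theta,\qquad c_K\ell_K=zv+\varepsilon e_K.$$

Let $L$ be the largest eigenvalue of $T$, and let $u$ be a corresponding unit eigenvector with $u^Tv\ge0$. Put $A=T/L$, and let $B$ be the restriction of $A$ to $u^\perp$.

We first study an *auxiliary iteration* for $A$ that has no line search. It starts from $g_0=e_0$, uses the directions (2.1), and takes

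$$\alpha_k=\sigma_k\quad(k<K),\qquad \alpha_k=\theta\sigma_k\quad(k\ge K).$$

By Lemma 3.1, $g_k=r_ke_k$ for $k\le K$. For $k\ge K$, write

$$g_k=a_k+\zeta_ku,\qquad -d_k=p_k+\omega_ku,\qquad a_k,p_k\perp u,$$

and define

$$P_k=-g_k^Td_k,\quad w_k=\frac{\omega_k}{\zeta_k},\quad h_k=\alpha_kw_k,\quad \xi_k=h_k-2,$$

$$X_k=\frac{\theta\|a_k\|^2}{\zeta_k^2},\quad R_k=\frac{\|a_k\|_B^2}{\|a_k\|^2},\quad Q_k=\frac{\|p_k\|_B^2}{\omega_k^2}.$$

The update of $g_k$ and the rule $\alpha_k=\theta\sigma_k$ become

$$a_{k+1}=a_k-\alpha_kBp_k,\qquad \zeta_{k+1}=-(1+\xi_k)\zeta_k,\qquad h_kw_k(1+Q_k)=\frac{\theta P_k}{\zeta_k^2}. \tag{4.3}$$

**Lemma 4.1.** *We have $\|B\|=O(\delta)$, $u=v+O(\varepsilon z)$, and $K^2\le\operatorname{cond}(A)=O(\delta^{-5}K^2)$. Moreover, $P_K=\|g_K\|^2$ and*

$$w_K=1+O(\varepsilon),\qquad R_K=(1+O(\delta))\varepsilon,\qquad \|p_K-a_K\|_B\le2\delta\|a_K\|_B.$$

*Both $X_K$ and $h_K$ are of the form $(1+O(\delta))\theta/z^2$.*

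*Proof.* The matrix $T-vv^T$ is positive semidefinite with norm at most $5\delta$. Hence $L\ge1$, and all other eigenvalues of $T$ are at most $5\delta$. Among $\ell_0,\dots,\ell_{K-1}$, only $\ell_{K-1}$ is not orthogonal to $v$, so $Tv=(1+\varepsilon)v+O(\varepsilon z)$. It follows that $L=1+O(\varepsilon)$ and $u=v+O(\varepsilon z)$.

By (3.4), the Rayleigh quotient of $T$ at $d_{K-1}$ is at most $2c_{K-1}/K\le K^{-2}$. Hence $\operatorname{cond}(A)\ge K^2$. For any vector $x$ and any $k\le K$,

$$r_k\,e_k^Tx=r_K\,e_K^Tx+\sum_{i=k}^{K-1}r_i\ell_i^Tx .$$

The Cauchy-Schwarz inequality gives

$$(e_k^Tx)^2\le2\Big(\frac1\varepsilon+\sum_{i<K}\frac1{c_i}\Big)x^TTx\le6K\delta^{-5}x^TTx.$$

Also $(e_{K+1}^Tx)^2\le x^TTx/\varepsilon$. Summing over the coordinates gives the upper bound on $\operatorname{cond}(A)$.

Since $d_K$ is a CG direction, $P_K=r_K^2$ and $\sigma_K=L/c_K$. By (3.4),

$$\zeta_K=r_Ku^Te_K=r_Kz(1+O(\varepsilon)),\qquad \omega_K=\frac{r_K}L\,u^T(zv+\varepsilon e_K)=r_Kz(1+O(\varepsilon)).$$

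This proves the claims on $w_K$, $X_K$ and $h_K$. Next,

$$L\|a_K\|_B^2=g_K^TTg_K-L\zeta_K^2=r_K^2\varepsilon\,(1+O(\delta^2)),$$

which gives the estimate for $R_K$. Finally, $p_K-a_K$ is the projection of $-\beta_Kd_{K-1}$ onto $u^\perp$, and $\beta_K=r_K^2/r_{K-1}^2$. Thus

$$L\|p_K-a_K\|_B^2\le\beta_K^2c_{K-1}r_{K-1}^2\le\delta^2\varepsilon r_K^2.\qquad\square$$

The next lemma reduces the iteration to a scalar recurrence. We use the convention $\xi_{K-1}=1$.

**Lemma 4.2.** *Let $k\ge K$ and suppose that $|\xi_i|\le\delta$ for $K\le i\le k$. Then all quantities with index $k+1$ are well defined, and*

$$\alpha_k=2+O(\delta),\quad X_k=2+O(\delta),\quad 0<\beta_{k+1}=O(\theta),\quad R_{k+1}=(1+O(\delta))R_k,\quad R_{k+1}\le2\varepsilon, \tag{4.4}$$

$$\|g_{k+1}\|^2/\|g_k\|^2=1-(4+O(\delta))R_k+O(\theta|\xi_k|), \tag{4.5}$$

$$\xi_{k+1}=-3\xi_k+O\big(\delta|\xi_k|+\theta|\xi_{k-1}|+\delta R_k/\theta\big). \tag{4.6}$$

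*Furthermore, if $f$ is a unit eigenvector of $B$ with eigenvalue $\lambda$, then*

$$f^Ta_{k+1}=U_{k+1}(\lambda)\big[f^Ta_K+O(\lambda)\,f^T(p_K-a_K)\big], \tag{4.7}$$

*where $U_{k+1}$ is nonincreasing on $[0,\|B\|]$ and $U_{k+1}(\lambda)\ge(1-3\lambda)^{k+1-K}$.*

*Proof.* We argue by induction on $k$, carrying along the bounds

$$|w_k-1|\le\delta,\quad \Big|\frac{P_k}{\|g_k\|^2}-1\Big|\le\delta,\quad \|p_k-a_k\|_B\le2\delta\|a_k\|_B,\quad 1\le X_k\le4,\quad R_k\le2\varepsilon. \tag{4.8}$$

They hold for $k=K$ by Lemma 4.1. They contain no unspecified constants, so the constants below do not grow with $k$.

*The new residual.* By (4.8) and (4.1),

$$Q_k=(1+O(\delta))R_kX_k/\theta=O(\delta). \tag{4.9}$$

Since $\theta\|g_k\|^2/\zeta_k^2=X_k+\theta$, the last identity in (4.3) gives $X_k=2+O(\delta)$. Also $\alpha_k=h_k/w_k=2+O(\delta)$.

From (4.8) and $\|B\|=O(\delta)$ we get

$$a_k^TBp_k=(1+O(\delta))\|a_k\|_B^2,\qquad \|Bp_k\|^2=O(\delta)\|a_k\|_B^2,\qquad \|Bp_k\|_B=O(\delta)\|a_k\|_B .$$

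Therefore

$$\|a_{k+1}\|^2=\big(1-(4+O(\delta))R_k\big)\|a_k\|^2,\qquad \|a_{k+1}\|_B=(1+O(\delta))\|a_k\|_B.$$

Together with (4.3), this proves (4.5), the relation $R_{k+1}=(1+O(\delta))R_k$, and

$$X_{k+1}-X_k=-4\xi_k+O(\delta|\xi_k|+R_k). \tag{4.10}$$

*The new direction.* Since $\alpha_k=\theta\sigma_k$, we have $g_{k+1}^Td_k=-(1-\theta)P_k$. Thus (2.1) gives

$$\beta_{k+1}=\frac{Y_k}{P_k},\qquad P_{k+1}=\|g_{k+1}\|^2+(1-\theta)Y_k,\qquad Y_k:=g_{k+1}^Ty_k+t(1-\theta)\|y_k\|^2 .$$

Put $\nu=2+4t(1-\theta)$. As $y_k=-\alpha_kBp_k-h_k\zeta_ku$,

$$\frac{Y_k}{\zeta_k^2}=h_k(h_k-1)+t(1-\theta)h_k^2+O(R_k/\theta)=\nu+O(|\xi_k|+R_k/\theta).$$

By (4.3) and (4.9),

$$\beta_{k+1}w_k=\frac{\theta\,Y_k/\zeta_k^2}{h_k(1+Q_k)}=\frac{\theta\nu}2+O(\theta|\xi_k|+R_k).$$

The error term is $O(\delta\theta)$, so $0<\beta_{k+1}=O(\theta)$.

Put $w_*=1-\theta\nu/2$ and $X_*=\theta+\theta(1-\theta)\nu$. Then

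$$w_{k+1}=1-\frac{\beta_{k+1}w_k}{1+\xi_k}=w_*+O(\theta|\xi_k|+R_k),\qquad \frac{\theta P_{k+1}}{\zeta_{k+1}^2}=X_{k+1}+X_*+O(\theta|\xi_k|+R_k). \tag{4.11}$$

Also $\|p_{k+1}-a_{k+1}\|_B=\beta_{k+1}\|p_k\|_B=O(\theta)\|a_{k+1}\|_B$. Since $\theta\le\delta^2$, the first four bounds in (4.8) hold at $k+1$.

*The Rayleigh quotient.* The components of $(a_i,p_i)$ along an eigenvector with eigenvalue $\lambda$ obey the linear recurrence

$$a\leftarrow a-\alpha_i\lambda p,\qquad p\leftarrow a+\beta_{i+1}p,$$

where the second update uses the new $a$. Consider the two scalar solutions that start at $i=K$ from $(1,1)$ and $(1,2)$. Call their first entries $U_i(\lambda)$ and $\widetilde U_i(\lambda)$. For either solution, the ratio $\psi_i=p/a$ satisfies

$$\psi_{i+1}=1+\frac{\beta_{i+1}\psi_i}{1-\alpha_i\lambda\psi_i},$$

and the first entry is multiplied by $1-\alpha_i\lambda\psi_i$ at step $i$.

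For $\psi_i\in[1,2]$ and $0\le\lambda\le\|B\|$, the right-hand side lies in $[1,1+O(\theta)]$. It is nondecreasing in $\lambda$, and its derivative in $\psi_i$ lies in $[0,1/2]$. Hence $U_{k+1}$ has the stated properties. The two ratios differ by at most $2^{-(i-K)}$, so $\widetilde U_{k+1}/U_{k+1}=1+O(\lambda)$. Linearity now gives (4.7).

By (4.7) and Lemma 4.1, $a_{k+1}=U_{k+1}(B)\tilde a$ for a vector $\tilde a$ with

$$\|\tilde a-a_K\|=O(\delta)\|a_K\|,\qquad \|\tilde a-a_K\|_B=O(\delta)\|a_K\|_B.$$

By Chebyshev's sum inequality, applying a positive nonincreasing function of $B$ cannot increase the Rayleigh quotient. Therefore $R_{k+1}\le(1+O(\delta))\varepsilon\le2\varepsilon$. This completes (4.8) at $k+1$.

*The scalar recurrence.* Estimate (4.9) now holds at $k+1$ as well, so $Q_{k+1}-Q_k=O(\delta R_k/\theta)$. By (4.3) and (4.11),

$$w_*h_i(1+Q_i)=X_i+X_*+O(\theta|\xi_{i-1}|+R_i),\qquad K<i\le k+1 .$$

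By Lemma 4.1 and the convention $\xi_{K-1}=1$, this also holds for $i=K$. Subtracting the cases $i=k+1$ and $i=k$ and using (4.10), we obtain

$$(1+O(\delta))(\xi_{k+1}-\xi_k)=-4\xi_k+O\big(\delta|\xi_k|+\theta|\xi_{k-1}|+\delta R_k/\theta\big).$$

This proves (4.6). □

**Lemma 4.3.** *The parameter $z$ can be chosen so that, for all $k\ge K$, we have $|\xi_k|\le\delta$ and*

$$\|g_{k+1}\|^2/\|g_k\|^2=1-(4+O(\delta))R_k+O(\theta^2\delta^{k-K}). \tag{4.12}$$

*Proof.* We construct nested closed intervals $I_K\supset I_{K+1}\supset\cdots$ of values of $z$ with two properties: $|\xi_k|\le\delta$ on $I_k$, and $\xi_k$ takes the values $\delta$ and $-\delta$ at the two ends of $I_k$.

By Lemma 4.1, $h_K$ varies continuously from $3+O(\delta)$ to $3/2+O(\delta)$, so $I_K$ exists. On $I_k$ the function $\xi_{k+1}$ is continuous, and (4.6) gives $\xi_{k+1}=-3\xi_k+O(\delta^2)$. Thus $\xi_{k+1}>\delta$ at one end and $\xi_{k+1}<-\delta$ at the other, so $I_{k+1}$ exists. Take $z$ in the intersection of these intervals.

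For this $z$, (4.6) gives a constant $C_1=O(1)$ such that

$$2|\xi_k|\le|\xi_{k+1}|+C_1\theta|\xi_{k-1}|+C_1\delta R_k/\theta,\qquad k\ge K.$$

Put

$$W_k=4C_1\big(\delta R_k/\theta+\theta\delta^{k-K}\big),\qquad Z=\sup_{k\ge K}\max\{|\xi_k|-W_k,0\}\le\delta.$$

By (4.4), $W_{k+1}\le\frac54W_k$. For $k>K$, we have $C_1\theta W_{k-1}\le C_1\theta W_k/\delta\le\frac14W_k$. Also $C_1\theta|\xi_{K-1}|\le\frac14W_K$ and $C_1\delta R_k/\theta\le\frac14W_k$. Consequently,

$$2|\xi_k|\le2W_k+(1+C_1\theta)Z,\qquad k\ge K.$$

Hence $2Z\le(1+C_1\theta)Z$, so $Z=0$. Substituting $|\xi_k|\le W_k$ into (4.5) gives (4.12). □

It remains to show that the line search selects exactly the steps of the auxiliary iteration.

**Theorem 4.4.** *There are constants $K_0$ and $C$, depending only on $t$ and $\rho$, with the following property. Let $K\ge K_0$ be an integer, let $M\le K$, and suppose that*

$$\eta_k\le K^{-2}e^{-k/K}\qquad\text{for all }k\ge K. \tag{4.13}$$

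*Then there is a symmetric positive definite tridiagonal matrix $A$ of order $K+2$, with condition number $\kappa\in[K^2,CK^2]$, such that for all sufficiently large $s$ the DF-MLS method with matrix $sA$ and $g_0=e_0$ satisfies*

$$\|g_k\|\ge\frac1\kappa\Big(1-\frac3\kappa\Big)^k\qquad\text{for all }k\ge0. \tag{4.14}$$

*No condition is imposed on $\eta_0,\dots,\eta_{K-1}$.*

*Proof.* Take $K_0=\delta^{-3}$, and take $z$ from Lemma 4.3. Lemma 4.1 gives the bounds on $\kappa$. The residuals and directions of the auxiliary iteration do not depend on $s$.

*The auxiliary steps satisfy (2.2).* We consider three ranges of $k$.

For $k<K$, the residual norms decrease strictly.

For $K\le k\le K+M-2$, the window still contains the index $K-1$. Since $r_{K-1}^2-r_K^2\ge\delta\theta$ and $\theta^2\le\delta^2\theta$, (4.12) gives

$$\|g_{k+1}\|^2\le(1+O(\theta^2))r_K^2<r_{K-1}^2\le V_k .$$

For $j=k-K\ge M-1$, (4.4) gives $R_k\ge2^{-j-1}\varepsilon$, while

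$$\theta^2\delta^j\le\delta\varepsilon M^2\delta^j\le\delta\varepsilon(j+1)^2\delta^j\le\delta\varepsilon2^{-j}.$$

So the last term in (4.12) is $O(\delta R_k)$. Since $R_k\ge1/\kappa$, we obtain $\|g_{k+1}\|^2\le(1-3/\kappa)\|g_k\|^2$.

Thus there is $\chi>0$ such that $\|g_{k+1}\|^2\le V_k-\chi\|g_k\|^2$ for all $k$. For $s=1$, the sequences $\alpha_k$ and $\|g_k\|$ are bounded. So is $\|d_k\|/\|g_k\|$, because $\beta_{k+1}=O(\theta)$ and $\|g_{k+1}\|\ge\frac12\|g_k\|$ for $k\ge K$. For all large $s$, the forcing terms therefore add up to less than $\chi\|g_k\|^2$ for every $k$, and (2.2) holds.

*All earlier trials fail.* For $k<K$ there is no earlier trial. Let $k\ge K$. By (4.4) and (4.12),

$$\|y_k\|^2\ge h_k^2\zeta_k^2\ge\theta\|g_k\|^2,\qquad \big|2g_k^Ty_k+\|y_k\|^2\big|=O(\varepsilon+\theta^2)\|g_k\|^2=O(\delta)\|y_k\|^2 .$$

The trials that precede $\theta\sigma_k$ in Step 4 have residuals $g_k\pm\Theta y_k$ with $\Theta\ge1/\rho$. For either sign,

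$$\|g_k\pm\Theta y_k\|^2-\|g_k\|^2\ge\Theta\big(\Theta-1-O(\delta)\big)\|y_k\|^2\ge\frac{1-\rho}{2\rho}\,\theta\|g_k\|^2. \tag{4.15}$$

On the other hand, (4.12), (4.1) and the choice of $r_0,\dots,r_K$ give

$$V_k\le\big(1+O(M\varepsilon+\theta^2+\delta\theta)\big)\|g_k\|^2=(1+O(\delta\theta))\|g_k\|^2 .$$

They also give $\|g_k\|^2\ge\frac12e^{-k/K}$. By (4.13) and $K\ge\delta^{-3}$, it follows that $\eta_k\le2\varepsilon\|g_k\|^2$. Hence

$$V_k+\eta_k\le(1+O(\delta\theta))\|g_k\|^2.$$

For small $\delta$, (4.15) shows that all these trials violate (2.2). So DF-MLS generates the auxiliary iteration.

*The lower bound.* For $k\le K$, we have $\|g_k\|\ge1/2$. Now let $f$ be a unit eigenvector of $A$ for its smallest eigenvalue $1/\kappa$. By (3.3), $T^{-1}$ has positive entries, so we may take all coordinates $f_i$ to be positive.

Since $f\perp u$, we have $f_{K+1}^2\le1-(u^Te_{K+1})^2=O(\delta^2)$. Therefore

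$$f^Tp_K=r_K^2\sum_{i\le K}\frac{f_i}{r_i}\ge\frac12 .$$

By (3.4) and $f_{K+1}>0$,

$$\frac1{2\kappa}\le\frac{f^Tp_K}\kappa=-f^TAd_K=\frac{c_Kr_K}L\,f^T\ell_K\le\theta r_Kf_K=\theta f^Ta_K .$$

The bracket in (4.7) is therefore at least $\frac12f^Ta_K\ge1/(4\theta\kappa)\ge1/\kappa$. Hence $\|g_k\|\ge f^Ta_k\ge\kappa^{-1}(1-3/\kappa)^{k-K}$ for $k>K$. □

CG solves the system of Theorem 4.4 in $K+2\le\sqrt\kappa+2$ steps. The next corollary compares the two regimes under a single rule for the tolerances.

**Corollary 4.5.** *Let $\eta_k=\kappa$ for $k\le M-2$ and $\eta_k=2^{-k}$ for $k\ge M-1$. There are constants $c>0$ and $\kappa_0$, depending only on $t$ and $\rho$, such that the following statements hold for every $\kappa\ge\kappa_0$ and all sufficiently large $\mu$.*

*(i) If $M\ge M_*(\kappa)$ and $0<\tau<1$, then DF-MLS reaches $\|g_k\|\le\tau$ within $\lceil\frac12\sqrt\kappa\ln(2\sqrt\kappa/\tau)\rceil$ iterations on every problem in $\mathcal P(\mu,\kappa)$.*

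*(ii) If $M\le c\sqrt\kappa$, then there is a problem in $\mathcal P(\mu,\kappa)$ on which this takes at least $c\kappa\ln(1/\tau)$ iterations for every $0<\tau\le\kappa^{-2}$.*

*Statement (ii) also holds when $\eta_k=2^{-k}$ for all $k$.*

*Proof.* Part (i) follows from Theorem 3.4(i) and $q\le e^{-2/\sqrt\kappa}$.

For (ii), take $K=\lfloor\sqrt{\kappa/C}\rfloor$. If $\kappa$ is large and $c$ is small, then $M\le K$ and (4.13) holds for both choices of tolerances. Theorem 4.4 gives a matrix with condition number $\kappa'\in[K^2,\kappa]$, which we scale to have smallest eigenvalue $\mu$. By (4.14), $\|g_k\|\le\tau$ requires

$$k\ge\frac{\kappa'}4\ln\frac1{\kappa'\tau}\ge\frac{K^2}8\ln\frac1\tau .\qquad\square$$

## 5 Numerical Values

Table 1 lists values of the threshold, evaluated from (3.1).

Table 1: The least memory that accepts all CG steps, in the sense of Theorem 3.4

| $\kappa$ | $10$ | $10^2$ | $10^3$ | $10^4$ | $10^6$ |
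|---|---|---|---|---|---|
| $m$ | 1 | 4 | 12 | 39 | 393 |
| $M_*(\kappa)$ | 2 | 8 | 35 | 138 | 1947 |

By Lemma 3.3, each $\Gamma_j$ is nondecreasing in $\kappa$. Formula (3.1) gives $\Gamma_{10}\approx0.992$ at $\kappa=142$ and $\Gamma_{10}\approx1.007$ at $\kappa=143$. Moreover, $q^2>1/2$ for $\kappa\ge34$.

Consequently, with the choices $M=10$ and $\eta_k$ proportional to $2^{-k}$ made in [14], a CG step is rejected on some problem in $\mathcal P(\mu,\kappa)$ for every $\kappa\ge143$. Enlarging finitely many tolerances does not prevent this.

## 6 Conclusion

On positive definite linear systems, the memory $M$ can decide whether the worst-case rate of DF-MLS is governed by $\sqrt\kappa$ or is no better than a rate governed by $\kappa$. Under the stated conditions on the tolerances and forcing terms, a memory of $M_*(\kappa)\sim\frac18\sqrt\kappa\ln\kappa$ is necessary and sufficient to reproduce CG. A memory below a small multiple of $\sqrt\kappa$ can lose the acceleration entirely.

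Some questions remain open. For $c\sqrt\kappa<M<M_*(\kappa)$ we have proved that a rejection can occur, but not that it slows the method down. We have not proved a matching upper bound for short memory. Finally, the slow orbit in Theorem 4.4 is unstable, as the multiplier $-3$ in (4.6) indicates. The theorem is a worst-case statement and does not say how often such behaviour occurs in floating-point computation.

## References

[1] F.L. Bauer, Optimally scaled matrices, *Numer. Math.* 5 (1963) 73–87.

[2] E. Carson, J. Liesen and Z. Strakoš, Towards understanding CG and GMRES through examples, arXiv:2211.00953.

[3] T. Chen and G. Meurant, Near-optimal convergence of the full orthogonalization method, arXiv:2403.07259.

[4] W. Cheng, Y. Xiao and Q. Hu, A family of derivative-free conjugate gradient methods for large-scale nonlinear systems of equations, *J. Comput. Appl. Math.* 224 (2009) 11–19.

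[5] H. Crowder and P. Wolfe, Linear convergence of the conjugate gradient method, *IBM J. Res. Develop.* 16 (1972) 431–433.

[6] Y.-H. Dai and R. Fletcher, Projected Barzilai-Borwein methods for large-scale box-constrained quadratic programming, *Numer. Math.* 100 (2005) 21–47.

[7] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[8] G.E. Forsythe and E.G. Straus, On best conditioned matrices, *Proc. Amer. Math. Soc.* 6 (1955) 340–345.

[9] G.N. Grapiglia and F. Chorobura, Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations, *Comput. Appl. Math.* 40 (2021). (Related upper complexity bounds for methods with residual directions.)

[10] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.* 23 (1986) 707–716.

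[11] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* 49 (1952) 409–436.

[12] W. La Cruz, J.M. Martínez and M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, *Math. Comp.* 75 (2006) 1429–1448.

[13] D. Li and M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, *Optim. Methods Softw.* 13 (2000) 181–201.

[14] M. Li, A Liu-Storey conjugate gradient method for solving large-scale nonlinear system of equations with global convergence, *Pac. J. Optim.* 16 (2020) 489–505.

[15] M. Li and H. Feng, A sufficient descent LS conjugate gradient method for unconstrained optimization problems, *Appl. Math. Comput.* 218 (2011) 1577–1586.

[16] G. Meurant, On prescribing the convergence behavior of the conjugate gradient algorithm, *Numer. Algorithms* 84 (2020) 1353–1380.

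[17] M.J.D. Powell, Some convergence properties of the conjugate gradient method, *Math. Program.* 11 (1976) 42–49.

[18] M.J.D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.* 12 (1977) 241–254.

[19] G. Yu, A derivative-free method for solving large-scale nonlinear systems of equations, *J. Ind. Manag. Optim.* 6 (2010) 149–160.
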